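# Optimal Size of Convex Formulations for the Stabilizer Extent

Claude

*Autonomous unpublished manuscript*

**Abstract.** The stabilizer extent of an $n$-qubit vector is defined by a second-order cone program (SOCP) with one column for each of the $|\mathcal S_n|=2^{n^2/2+O(n)}$ stabilizer states. We determine the leading behavior of the smallest convex program that can replace it. We consider programs that are valid for all input vectors and depend on the input affinely, and we use no complexity assumption. Every such semidefinite program (SDP) that gives the extent exactly, or within a factor $\mathrm{poly}(n)$, has size at least $|\mathcal S_n|\,n^{-O(n)}$. For a factor $2^\ell$ with $\log n\ll\ell\ll n$, the optimal size is $|\mathcal S_n|\,2^{-(1+o(1))n\ell}$ for SOCPs and $|\mathcal S_n|\,2^{-(2+o(1))n\ell}$ for SDPs. For SOCPs we find the whole trade-off: a factor $2^{\alpha n}$ costs size $|\mathcal S_n|^{(1-\alpha)^2+o(1)}$. The SDP lower bounds also hold for the Robustness of Magic and the stabilizer polytope. They extend to branch-and-bound calculations of the stabilizer fidelity of Haar random states, provided that the bounds come from a fixed family of $2^{\mathrm{poly}(n)}$ semidefinite relaxations.

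## 1 Introduction

The stabilizer extent [2] governs the cost of simulating quantum circuits by stabilizer decompositions. Hamaguchi, Hamada and Yoshioka [1] calculate it by column generation. Their method avoids storing the $|\mathcal S_n|$ columns of the defining SOCP, but it searches through them to certify optimality. They remark, without proof, that work on this scale is needed, and they turn to approximation for larger systems.

A large number of columns does not by itself make a convex problem large. The convex hull of the $N!$ permutation matrices is described by $N^2$ inequalities. It is therefore natural to ask whether the structure of stabilizer states hides a smaller program for the extent, possibly an SDP or an approximate one. We show that there is no substantially smaller exact program, and we calculate how much approximation can save. Table 1 summarizes Theorems 1 and 3.

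**Table 1:** The smallest size of a formulation, as defined in Section 2, that gives the stabilizer extent of every vector within a factor $2^\ell$.

| accuracy | SOCP | SDP |
|---|---|---|
| exact, or $\ell=O(\log n)$ | $\lvert\mathcal S_n\rvert^{1-o(1)}$ | $\lvert\mathcal S_n\rvert^{1-o(1)}$ |
| $\log n\ll\ell\ll n$ | $\lvert\mathcal S_n\rvert\,2^{-(1+o(1))n\ell}$ | $\lvert\mathcal S_n\rvert\,2^{-(2+o(1))n\ell}$ |
| $\ell=\alpha n$, $0<\alpha<1$ | $\lvert\mathcal S_n\rvert^{(1-\alpha)^2+o(1)}$ | $\lvert\mathcal S_n\rvert^{1-4\alpha+O(\alpha^{3/2})+o(1)}$, and $2^{\Omega(n^2)}$ if $\alpha<1/2$ |

The closest result on magic is due to Leone, Eisert and Oliviero [4]. Assuming a variant of the exponential time hypothesis, they show that deciding membership in the stabilizer polytope takes time $\exp(n^{2-o(1)})$. Their bound applies to all algorithms, but it concerns mixed states at precision $2^{-O(n)}$. Our bounds apply to convex formulations. They are unconditional, cover pure states and large errors, and have the optimal constant in the exponent. Liu and Liu [5] count the facets of the stabilizer polytope. This does not settle our question, because auxiliary variables can remove most facets.

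Our lower bounds use the factorization approach to extended formulations [6, 7, 8]. Lee, Raghavendra and Steurer [9] proved the first superpolynomial SDP size bounds for explicit polytopes. Exponential bounds for several combinatorial problems have appeared recently [10, 11, 12], and separable states are treated in [13]. Gaussian width was used in [14, 15] to measure approximations by linear programs and by SDPs with small blocks. Our test polynomial comes from pseudo-calibration [16], which was applied to linear formulations in [17]. These works concern other convex sets. To obtain the constants in Table 1, we need an argument that loses no constant factor in the exponent, together with matching constructions.

## 2 Preliminaries

Put $N=2^n$. Logarithms have base 2. Constants in $O(\cdot)$ are absolute unless stated otherwise, and in proofs we assume that $n$ is large.

Let $\mathcal S_n=\{\phi_j\}$ be the set of $n$-qubit stabilizer states. Its size is $2^n\prod_{k=1}^n(2^k+1)$ [23], so $\log|\mathcal S_n|=n^2/2+O(n)$. For $b,y\in\mathbb C^N$, the *stabilizer extent* and the *stabilizer fidelity* are given by

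$$\sqrt{\xi(b)}=\min\Big\{\|x\|_1\ \Big|\ \sum_jx_j\phi_j=b\Big\},\qquad F(y)=\max_j|\phi_j^\dagger y|^2. \tag{1}$$

They satisfy $|y^\dagger b|^2\le F(y)\xi(b)$.

A *formulation of size* $r\ge1$ is a program

$$\operatorname{val}(b)=\inf_u\{c(b,u)\mid L(b,u)\succeq0,\ E(b,u)=0\}. \tag{2}$$

Here $c,L,E$ are real-affine maps, and $L$ takes values in the real symmetric $r\times r$ matrices. The coefficients are arbitrary, and variables and equations are not counted. The formulation is *$2^\ell$-approximate* if

$$\sqrt{\xi(b)}\le\operatorname{val}(b)\le\sqrt{2^\ell\xi(b)}\qquad\text{for all }b\in\mathbb C^N.$$

It is an *SOCP formulation* if $L$ is block diagonal with blocks of order at most 2. This covers all linear and second-order cone programs, since a second-order cone of dimension $d$ can be written with at most $d$ such blocks.

We write $\mathrm{SDP}(n,\ell)$ and $\mathrm{SOCP}(n,\ell)$ for the smallest sizes of $2^\ell$-approximate formulations of the two kinds. The program in (1) shows that both are at most $2|\mathcal S_n|$.

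Similarly, a set $K$ has a *lift of size* $r$ if $K=\{b\mid\exists u:\ L(b,u)\succeq0,\ E(b,u)=0\}$. For a nonempty bounded $K\subset\mathbb R^N$ and a standard Gaussian vector $g\in\mathbb R^N$, we define

$$h_K(g)=\sup_{b\in K}|\langle g,b\rangle|,\qquad w(K)^2=\mathbb E\,h_K(g)^2 .$$

We use two standard facts [24].

- If $h$ is $R$-Lipschitz, then $\operatorname{Var}h(g)\le R^2$. Each one-sided deviation of $h(g)$ from its mean by $u$ has probability at most $e^{-u^2/2R^2}$.
- Among $m\ge2$ centered Gaussians of variance at most 1, the largest square has expectation $O(\log m)$. In particular, $\mathbb EF(g)=O(n^2)$.

Finally, we single out the real quadratic phase states

$$V=\Big\{v_Q=N^{-1/2}\sum_{x\in\mathbb F_2^n}(-1)^{x^\top Qx}|x\rangle\ \Big|\ Q\in\mathbb F_2^{n\times n}\text{ upper triangular}\Big\}\subset\mathbb R^N.$$

These are $2^{n(n+1)/2}$ distinct stabilizer states. For a symmetric $M\in\mathbb F_2^{n\times n}$, put $\chi_M(Q)=(-1)^{\sum_{i\le j}M_{ij}Q_{ij}}$. The functions $\chi_M$ are orthonormal for uniform $Q$, and

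$$\chi_M\chi_{M'}=\chi_{M+M'},\qquad v_Q(x)=N^{-1/2}\chi_{xx^\top}(Q). \tag{3}$$

## 3 The Size of Formulations for the Stabilizer Extent

Our main result is the following.

**Theorem 1.** *For $0\le\ell\le n$,*

$$\Big|\log\mathrm{SDP}(n,\ell)-\Big(\frac{n^2}2-2n\ell\Big)\Big|=O\big(n\log n+\sqrt n\,\ell^{3/2}\big). \tag{4}$$

*For $0\le \ell\le n/2$, we also have*

$$\log\mathrm{SDP}(n,\ell)\ge\tfrac29(n-2\ell)^2-O(n\log n). \tag{5}$$

For $\ell=0$, this says that the program in (1) is optimal among all semidefinite formulations up to a factor $n^{O(n)}$.

### 3.1 Core Estimate: The Width of a Small Relaxation

The convex hull of $V$ has width $O(n)$. The next theorem says that a set of comparable width and small description contains few states of $V$.

**Theorem 2.** *Let $K\subset\mathbb R^N$ be a nonempty bounded set with a lift of size $r$. Suppose that $w(K)^2\le2^\ell$, where $\ell\ge0$.*

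*(a) We have $|K\cap V|\le r\cdot2^{\,2n\ell+O(n\log n+\sqrt n\,\ell^{3/2})}$.*

*(b) If $V\subset K$ and $\ell\le n/2$, then $\log r\ge\frac29(n-2\ell)^2-O(n\log n)$.*

The proof is in Appendix A. The lift assigns a positive semidefinite matrix to each state of $K\cap V$. We average these matrices against a truncated likelihood ratio, which imitates a state having a large overlap with $g$. If $K$ is narrow, the average must have a substantial negative eigenvalue. A heat flow argument bounds this eigenvalue by tensor moments of $V$. By (3), those moments are governed by the rank of a random binary Gram matrix.

The error terms in Theorem 2 absorb an increase of $\ell$ by $O(\log n)$ and a multiplication of $r$ by $2^{O(n)}$. We use this freely.

*Proof of the lower bounds in Theorem 1.* Take a $2^\ell$-approximate formulation of size $r$. Let $K$ be the set of real vectors $b$ for which (2) has a feasible $u$ with $c(b,u)\le2\cdot2^{\ell/2}$. Then $K$ contains $V$ and has a lift of size $r+1$. Every $b\in K$ has $\xi(b)\le4\cdot2^\ell$. Hence

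$$w(K)^2\le4\cdot2^\ell\,\mathbb EF(g)=O(2^\ell n^2), \tag{6}$$

and Theorem 2 gives both lower bounds. $\square$

### 3.2 A Matching Semidefinite Formulation

The factor 2 in the term $2n\ell$ is attained. We allow the weights on $V$ to be negative and impose two constraints on them.

The first constraint makes the weights act like a probability distribution on squares of polynomials of degree $D$, where $D$ is slightly below $n$. By (3), its moment matrix involves only binary matrices of rank at most $D$, and these are rare.

For the second constraint, we place the weights in $d\times d$ arrays with random signs and bound the sum of the nuclear norms. This handles $d^2$ states with one block of order $2d$. It loses a factor of about $\sqrt d$ in the $2D$-th moment of an overlap. The first constraint lets us take the $2D$-th root of this loss, so we can afford $d\approx2^{2D\ell}$.

Appendix B gives the details. The use of high moments to approximate a norm is an idea of Barvinok [18].

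### 3.3 For the Case of Second-Order Cone Programs

For the class of programs used in [1], we determine the exponent at every accuracy.

**Theorem 3.** *For $0\le\ell\le n$,*

$$\Big|\log\mathrm{SOCP}(n,\ell)-\frac{(n-\ell)^2}2\Big|=O(n\log n).$$

The upper bound keeps only the columns of (1) whose first $\lfloor\ell\rfloor$ qubits are in a computational basis state. Thus no SOCP formulation improves on this simple restriction by more than a factor $n^{O(n)}$. The proof is in Appendix C.

## 4 Consequences for Related Calculations

### 4.1 Magic Measures for Mixed States

Let $\mathrm{STAB}_n$ be the convex hull of the projectors $\phi_j\phi_j^\dagger$. The generalized robustness is

$$\Lambda^+(\rho)=\min\{\lambda\mid\rho\preceq\lambda\sigma,\ \sigma\in\mathrm{STAB}_n\}.$$

The Robustness of Magic [3], the dyadic negativity and the mixed-state extent are all at least $\Lambda^+$, and all equal 1 on stabilizer states [20].

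**Corollary 1.** *Let $\mathcal M\ge\Lambda^+$ be a function on density matrices that equals 1 on pure stabilizer states. Suppose that a program (2) with input $\rho$ satisfies $\mathcal M(\rho)\le\operatorname{val}(\rho)\le2^\ell\mathcal M(\rho)$ for all density matrices. Then its size obeys both lower bounds of Theorem 1, in the same ranges of $\ell$. Moreover, every lift of $\mathrm{STAB}_n$ has size at least $|\mathcal S_n|\,n^{-O(n)}$.*

*Proof.* Let $r$ be the size of the program. Let $K$ be the set of real $b$ for which there are $\rho\succeq bb^\top$ with $\operatorname{tr}\rho=1$ and a feasible $u$ with $c(\rho,u)\le2^{\ell+1}$. Then $V\subset K$, and a Schur complement gives $K$ a lift of size $r+O(N)$. For $b\in K$,

$$\langle g,b\rangle^2\le g^\top\rho g\le\Lambda^+(\rho)F(g)\le2^{\ell+1}F(g).$$

So $w(K)^2=O(2^\ell n^2)$, and Theorem 2 applies. For the last claim, replace the condition on $u$ by $\rho\in\mathrm{STAB}_n$ and take $\ell=0$. $\square$

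### 4.2 Branch Cuts for Haar Random States

A branch-and-bound calculation of $F(\psi)$ adapts to $\psi$, so it is not a single formulation. It discards a branch when the overlap with $\psi$ is small on some set $K$ containing that branch. At termination, the sets belonging to the discarded branches and to the leaves cover $\mathcal S_n$. The next theorem bounds the total size of such a cover.

**Theorem 4.** *Fix $c\ge1$. Let $\mathcal L$ be a fixed family of at most $2^{n^c}$ subsets of $\mathbb C^N$, each closed under global phases and given with a lift. With probability $1-O(1/n)$ over a Haar random state $\psi$, the following holds for all $0\le\ell\le n$. Every subfamily that covers $\mathcal S_n$, and whose members satisfy*

$$\sup_{b\in K}|\psi^\dagger b|^2\le2^\ell F(\psi), \tag{7}$$

*has total size at least $|\mathcal S_n|\,2^{-2n\ell-O(n\log n+\sqrt n\,\ell^{3/2})}$. If the subfamily has a single member and $\ell\le n/2$, its size is also at least $2^{\frac29(n-2\ell)^2-O(n\log n)}$. The constants depend on $c$.*

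The proof is in Appendix D. There we also show that the threshold $n/2$ is sharp: a single set with a lift of size $2^{O(n)}$ satisfies (7) with $\ell=n/2+O(\log n)$, with high probability.

Theorem 4 applies to the depth-first search of [1], whose tree has $2^{O(n^2)}$ nodes. In the notation of that paper, the basic bound $\sum_x|P_x|$ is the maximal overlap over a linear image of a product of discs, which has a lift of size $O(N)$. The refined bound in [1, Appendix A.3] is at least $\sum_x|P_x|/\sqrt2$. So every discarded branch and every leaf satisfies (7) with $\ell=1$. On a Haar random state, the search therefore visits at least $|\mathcal S_n|\,n^{-O(n)}$ nodes with high probability.

## 5 Discussion

We have shown that the defining program of the stabilizer extent has essentially the smallest size of any exact semidefinite formulation. Approximation reduces the size at a definite rate. For $\log n\ll\ell\ll n$, that rate is twice as large for SDPs as for SOCPs.

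These results do not bound the running time of arbitrary algorithms, and they do not exclude small programs for special families such as symmetric states. The construction in Section 3.2 reduces the order of the matrix inequality but not the number of scalar variables, so we do not propose it as a practical method. The exact SDP exponent at $\ell=\alpha n$ remains open beyond first order in $\alpha$.

## A Lower Bound on the Size of a Lift

In this section, we prove Theorem 2. For matrices, $\|\cdot\|$ is the operator norm. For a symmetric matrix $Y$, we write $\operatorname{neg}(Y)=\max\{0,-\lambda_{\min}(Y)\}$. Averages over finite sets are uniform.

### A.1 Factorization

The following is a normalized form of the factorization theorem [7, 8].

**Lemma 1.** *Let $K\subset\mathbb R^N$ be bounded with a lift of size $r$, and let $W\subset K$ be finite and nonempty. There are matrices $B_v\succeq0$ for $v\in W$, of a common order $r'\le r+1$, with $\mathbb E_vB_v=I$ and the following property. For every $g$ and every $t\ge h_K(g)$, there is $A\succeq0$ with*

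$$t-\langle g,v\rangle=\operatorname{tr}(AB_v)\quad\text{for all }v\in W,\qquad\operatorname{tr}A\le2t.$$

*If the lift has blocks of order at most 2, so do the $B_v$.*

*Proof.* Restrict $z=(b,u)$ to the affine hull of the feasible set, and take a point $z_0$ in the relative interior of that set. The kernel of $L(z_0)$ is annihilated by $L(z)$ for every feasible $z$, hence for every $z$ in the affine hull. After removing this kernel, which can be done block by block, we have $L(z_0)\succ0$.

The function $t-\langle g,b\rangle$ is nonnegative on the feasible set. By strong duality, it equals $\operatorname{tr}(A_0L(z))+a_0$ for some $A_0\succeq0$ and $a_0\ge0$. Choose a feasible $z_v$ above each $v\in W$, and put $B_v=L(z_v)\oplus1$ and $A=A_0\oplus a_0$.

Let $C=\mathbb E_vB_v$. On the range of $C$, replace $B_v$ by $C^{-1/2}B_vC^{-1/2}$ and $A$ by $C^{1/2}AC^{1/2}$. Then $\mathbb E_vB_v=I$, and so $\operatorname{tr}A=\mathbb E_v(t-\langle g,v\rangle)\le2t$. $\square$

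Whenever we apply Lemma 1, we put $W'=\{v\in W\mid\operatorname{tr}B_v\le2r'\}$ and $B'_v=1_{W'}(v)B_v$. Since $\mathbb E_v\operatorname{tr}B_v=r'$, we have

$$|W'|\ge|W|/2,\qquad0\preceq B'_v\preceq2r'I,\qquad\mathbb E_vB'_v\preceq I. \tag{8}$$

### A.2 Positivity Along the Heat Flow

Define the Hermite polynomials $H_k(z,t)$ by $e^{\beta z-\beta^2t/2}=\sum_k\beta^kH_k(z,t)/k!$. For fixed $\beta>0$, put

$$p_m(z,t)=\sum_{k=0}^m\frac{\beta^k}{k!}H_k(z,t),$$

with $p_m=0$ for $m<0$. Then

$$\partial_zp_m=\beta p_{m-1},\qquad(\partial_t+\tfrac12\partial_z^2)p_m=0,\qquad p_m(0,0)=1\ \ (m\ge0). \tag{9}$$

**Lemma 2.** *Let $W$ be a finite set of unit vectors in $\mathbb R^N$, and let $B'_v\succeq0$ have order $r'$ for $v\in W$. Let $D\ge1$ and $q\ge3$ be integers with $e^q\ge r'(N+1)^{2D}$. Put $\kappa=\beta\sqrt q$ and*

$$Y(g)=\mathbb E_v\big[p_{2D}(\langle g,v\rangle,1)B'_v\big],\qquad\mu_a=\big\|\mathbb E_v\,v^{\otimes a}(v^{\otimes a})^\top\otimes B'_v\big\|.$$

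*Then*

$$\big(\mathbb E_g\operatorname{neg}(Y(g))^2\big)^{1/2}\le e^{3/2}\sum_{\substack{a+b\le2D\\ \max(a,b)>D}}\kappa^{a+b}\sqrt{\mu_a\mu_b}.$$

*Proof.* For a word $\sigma=(j_1,\dots,j_a)$ over $\{1,\dots,N\}$, write $|\sigma|=a$ and $v^\sigma=v_{j_1}\cdots v_{j_a}$. Define a symmetric block matrix, indexed by the words of length at most $2D$, by

$$\mathbf Y_{\sigma,\tau}(g,t)=\kappa^{|\sigma|+|\tau|}\,\mathbb E_v\big[v^\sigma v^\tau\,p_{2D-|\sigma|-|\tau|}(\langle g,v\rangle,t)\,B'_v\big].$$

Its order is at most $e^q$. The block of $\mathbf Y(g,1)$ at the empty word is $Y(g)$, so $\operatorname{neg}(Y(g))\le\operatorname{neg}(\mathbf Y(g,1))$.

Since $\|v\|=1$, (9) gives $(\partial_t+\frac12\Delta_g)\mathbf Y=0$. Let $S_j$ be the operator that appends the letter $j$ to a word and annihilates words of length $2D$. Writing $\partial_j=\partial/\partial g_j$, we also get from (9) that $\partial_j\mathbf Y=(\beta/\kappa)\mathbf YS_j$. The matrix $\partial_j\mathbf Y$ is symmetric, and $\sum_jS_jS_j^\top$ is the projection onto the nonempty words. Therefore

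$$\sum_j(\partial_j\mathbf Y)^2=\frac1q\,\mathbf Y\Big(\sum_jS_jS_j^\top\Big)\mathbf Y\preceq\frac1q\mathbf Y^2. \tag{10}$$

We next use a trace estimate familiar from proofs of the noncommutative Khintchine inequality. Let $f(x)=\max(-x,0)^q$ and $\Phi(X)=\operatorname{tr}f(X)$. The function $f$ is twice continuously differentiable, and $f''$ is nonnegative and convex. In an eigenbasis of $X$ with eigenvalues $x_i$, the second derivative of $\Phi$ in a symmetric direction $G$ is [22, Theorem V.3.3]

$$\sum_{i,k}\frac{f'(x_i)-f'(x_k)}{x_i-x_k}\,G_{ik}^2\le\sum_{i,k}\frac{f''(x_i)+f''(x_k)}2\,G_{ik}^2=\operatorname{tr}\big(f''(X)G^2\big).$$

The quotient is read as $f''(x_i)$ when $x_i=x_k$. Combining this with (10) and the heat equation for $\mathbf Y$, we obtain

$$(\partial_t+\tfrac12\Delta_g)\Phi(\mathbf Y)\le\frac1{2q}\operatorname{tr}\big(f''(\mathbf Y)\mathbf Y^2\big)=\frac{q-1}2\,\Phi(\mathbf Y).$$

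All these functions have polynomial growth. Itô's formula along a Brownian motion, followed by Grönwall's inequality, gives

$$\mathbb E_g\operatorname{neg}(\mathbf Y(g,1))^q\le\mathbb E_g\Phi(\mathbf Y(g,1))\le e^{q/2}\Phi(\mathbf Y(0,0))\le e^{3q/2}\operatorname{neg}(\mathbf Y(0,0))^q.$$

It remains to bound $\operatorname{neg}(\mathbf Y(0,0))$. Group the words by length. The block $(a,b)$ of $\mathbf Y(0,0)$ is $\kappa^{a+b}\,\mathbb E_v\,v^{\otimes a}(v^{\otimes b})^\top\otimes B'_v$ if $a+b\le2D$, and it is zero otherwise. The blocks with $a,b\le D$ form a positive semidefinite matrix. Each remaining nonzero block has norm at most $\kappa^{a+b}\sqrt{\mu_a\mu_b}$, by the Cauchy–Schwarz inequality. Summing these norms and using $q\ge2$ completes the proof. $\square$

### A.3 Random Binary Gram Matrices

An $m$-dimensional space over $\mathbb F_2$ has at most $4\cdot2^{e(m-e)}$ subspaces of dimension $e$. A symmetric matrix is determined by its kernel and a symmetric form on the quotient. Hence

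$$\#\{M\in\mathbb F_2^{n\times n}\text{ symmetric}\mid\dim\ker M=c\}\le2^{(n^2-c^2)/2+O(n)}. \tag{11}$$

Let $X$ be uniform in $\mathbb F_2^{n\times a}$, and put $\pi_a(M)=\Pr[XX^\top=M]$.

**Lemma 3.**

*(a) Let $0\le s\le n$ be an integer. If $\dim\ker M\le s$, then $\pi_{n+s}(M)\le2^{-n^2/2+O(n)}$. The matrices with $\dim\ker M>s$ have total probability at most $2^{-s^2/2+O(n)}$ under $\pi_{n+s}$.*

*(b) For all $a\ge0$ and all $M$, we have $\pi_a(M)\le2^{-na/2+a^2/8+O(n)}$.*

*Proof.* (a) Let $c=\dim\ker M$. If $XX^\top=M$, then $\ker X^\top$ is a subspace of $\ker M$. Fix this subspace, of dimension $e$, and change basis so that it is spanned by the last $e$ coordinate vectors.

The last $e$ rows of $X$ must vanish, which has probability $2^{-e(n+s)}$. The other rows must be linearly independent with prescribed inner products. Given the earlier rows, the $i$-th of them must thus satisfy $i-1$ independent linear equations. Therefore

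$$\pi_{n+s}(M)\le\sum_{e=0}^c4\cdot2^{\,e(c-e)-e(n+s)-\binom{n-e}2}\le2^{-n^2/2+O(n)}\max_{e\ge0}2^{\,e(c-s)-3e^2/2}.$$

The maximum is 1 for $c\le s$, which proves the first claim. For $c>s$ it is at most $2^{(c-s)^2/6}$. By (11), kernel dimension $c>s$ then has probability at most $2^{-c^2/2+(c-s)^2/6+O(n)}$. The second claim follows from $c^2\ge s^2+(c-s)^2$.

(b) Put $\delta(Q)=\mathbb E_x(-1)^{x^\top Qx}$. By (3) and orthonormality, $\pi_a(M)=\mathbb E_Q\,\chi_M(Q)\delta(Q)^a$. Expanding the square gives $\delta(Q)^2\le2^{-(n-c)}$, where $c=\dim\ker(Q+Q^\top)$. The map $Q\mapsto Q+Q^\top$ is $2^n$-to-one, so by (11) a given $c$ has probability at most $2^{-c^2/2+O(n)}$. Finally,

$$-c^2/2-a(n-c)/2\le-na/2+a^2/8$$

for every real $c$. $\square$

### A.4 The Proof of Theorem 2

Let $W=K\cap V$. We may assume $W\ne\emptyset$, $r\le2^{n^2}$ and $\ell<n/2$, since otherwise both claims are trivial. Take $B_v$ from Lemma 1 and $B'_v$ from (8). For an integer $1\le D\le2n$ to be chosen later, set

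$$R=2^{\ell/2},\qquad T=2n^2R,\qquad\beta=4T,\qquad q=4n^2.$$

The hypothesis of Lemma 2 holds for large $n$. We put $\lambda=\log\kappa^2=\ell+6\log n+8$.

**Step 1: a narrow set forces a negative eigenvalue.** Write $p(z)=p_{2D}(z,1)$ and $Z_v=\langle g,v\rangle$. Orthogonality of the Hermite polynomials gives

$$\mathbb E_g\,p(Z_v)=1,\qquad\mathbb E_g\,Z_vp(Z_v)=\beta,\qquad\mathbb E_g\,p(Z_v)^2\le e\beta^{4D}=2^{O(n^2)}.$$

Every $b\in K$ has $\|b\|\le w(K)\le R$. So $h_K$ is $R$-Lipschitz, and its mean is at most $R$. Put $t(g)=\max\{h_K(g),T\}$. Gaussian concentration gives $\mathbb E(t(g)-T)^2\le2R^2e^{-n^4/2}$. By the triangle and Cauchy–Schwarz inequalities,

$$\big(\mathbb E\,t(g)^2\big)^{1/2}\le2T,\qquad\mathbb E\,t(g)p(Z_v)\le2T.$$

For each $g$, Lemma 1 with $t=t(g)$ yields

$$\mathbb E_v\big[1_{W'}(v)\,(t(g)-Z_v)\,p(Z_v)\big]=\operatorname{tr}(AY(g))\ge-2t(g)\operatorname{neg}(Y(g)).$$

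Average the two outer expressions over $g$. The left side has mean at most $(2T-\beta)|W'|/|W|\le-T$. The right side has mean at least $-4T(\mathbb E\operatorname{neg}(Y)^2)^{1/2}$. Hence $(\mathbb E\operatorname{neg}(Y)^2)^{1/2}\ge1/4$. By Lemma 2, there are integers $a,b\ge0$ with

$$a+b\le2D,\qquad b>D,\qquad2^{\lambda(a+b)}\mu_a\mu_b\ge n^{-O(1)}. \tag{12}$$

**Step 2: bounds on the moments.** Since $vv^\top\preceq I$, (8) gives $1\ge\mu_0\ge\mu_1\ge\cdots$.

Index the coordinates of $v_Q^{\otimes k}$ by $X\in\mathbb F_2^{n\times k}$. By (3), the coordinate at $X$ is $N^{-k/2}\chi_{XX^\top}(Q)$. Given a set $\Omega$ of symmetric matrices, split $v_Q^{\otimes k}=y_Q+z_Q$, where $y_Q$ keeps the coordinates with $XX^\top\in\Omega$. Then $\|z_Q\|^2=\pi_k(\Omega^c)$ for every $Q$.

The average of $y_Qy_Q^\top$ over all $Q$ has entry $N^{-k}$ at $(X,X')$ if $XX^\top=X'X'^\top\in\Omega$, and entry zero otherwise. Its norm is therefore $\max_{M\in\Omega}\pi_k(M)$. Using (8) and $(y+z)(y+z)^\top\preceq2yy^\top+2zz^\top$, we get

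$$\mu_k\le4r'\,\frac{|V|}{|W|}\max_{M\in\Omega}\pi_k(M)+2\pi_k(\Omega^c). \tag{13}$$

**Step 3: part (a).** If $\lambda>n/25$, then $\sqrt n\,\ell^{3/2}=\Omega(n^2)$ and the claim is trivial. Otherwise put $s=\lceil4\sqrt{\lambda n}\rceil\le n$ and $D=n+s$.

By (12) and monotonicity, $2^{2\lambda D}\mu_D\ge n^{-O(1)}$. Apply (13) with $k=D$ and $\Omega=\{M\mid\dim\ker M\le s\}$. Lemma 3(a) gives

$$2^{2\lambda D}\Big(\frac r{|W|}+2^{-s^2/2}\Big)\ge2^{-O(n)}.$$

We have $2\lambda D-s^2/2\le-4\lambda n\le-24n\log n$, so the second term is negligible. Thus

$$|W|\le r\,2^{2\lambda(n+s)+O(n)}=r\,2^{2\lambda n+8\sqrt n\,\lambda^{3/2}+O(n)}.$$

Substituting $\lambda=\ell+O(\log n)$ proves (a).

**Step 4: part (b).** Here $W=V$. Put $m=n-2\ell$, $D=\lceil4m/3\rceil$ and $\varphi(k)=mk/2-k^2/8$. Apply (13) with $\Omega$ the set of all symmetric matrices. Lemma 3(b) gives

$$2^{\lambda k}\mu_k\le r\,2^{-\varphi(k)+O(n\log n)}\qquad(0\le k\le2D).$$

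The function $\varphi$ is concave and nonnegative on $[0,4m]$, and $\varphi(4m/3)=\varphi(8m/3)=4m^2/9$. So the indices in (12) satisfy $\varphi(a)\ge-O(n)$ and $\varphi(b)\ge4m^2/9-O(n)$. Now (12) gives $r^2\ge2^{4m^2/9-O(n\log n)}$, which proves (b). $\square$

## B The Proof of the Upper Bound in Theorem 1

If $\ell<3$ or $\ell>n/100$, the program in (1) already meets the bound (4). Otherwise, set

$$s=\lceil2\sqrt{n\ell}\rceil,\qquad D=n-s\ge n/2,\qquad d=2^{\lfloor2D(\ell-3)\rfloor}.$$

Both $d^2$ and $|V|$ are powers of two, and $d^2\le|V|$. So we can partition the matrices $Q$ into $|V|/d^2$ arrays of shape $d\times d$. Given signs $\varepsilon_Q\in\{\pm1\}$ and a real vector $x=(x_Q)$, let $[x]_i$ be the $i$-th array filled with the numbers $\varepsilon_Qx_Q$.

Let $\mathcal P=\{y\in\mathbb R^N\mid|\langle y,v\rangle|\le1\text{ for all }v\in V\}$, and write $Z_y(Q)=\langle y,v_Q\rangle$.

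**Lemma 4.** *The signs can be chosen so that $\|[Z_y^{2D}]_i\|\le2^n\sqrt d$ for all $i$ and all $y\in\mathcal P$.*

*Proof.* Choose the signs independently and uniformly. Fix $y$ and $i$. The matrix has independent centered entries of modulus at most 1. Apply Hoeffding's inequality on a pair of $1/4$-nets of the unit sphere, each with at most $9^d$ points. This shows that the norm exceeds $u$ with probability at most $2\cdot9^{2d}e^{-u^2/8}$.

The set $V$ contains the Hadamard basis, so $\mathcal P$ is the unit ball of a norm. In that norm, it has a net of mesh $1/(2Dd)$ with at most $(6Dd)^N=2^{O(Nn^2)}$ points. Moving $y$ to a nearest net point changes each entry by at most $1/d$, and hence changes the matrix norm by at most 1.

A union bound over the net and the arrays succeeds with $u=O(\sqrt{d+Nn^2})$. For large $n$, we have $u+1\le2^n\sqrt d$. $\square$

Fix such signs. Write $\tau(x)=\sum_Qx_Q$, and let $\|\cdot\|_*$ be the nuclear norm. Let $\mathcal C$ be the cone of real vectors $x$ satisfying

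$$\Big(\sum_Qx_Q\,\chi_{M+M'}(Q)\Big)_{\operatorname{rank}M,\ \operatorname{rank}M'\le D}\succeq0,\qquad\sum_i\big\|[x]_i\big\|_*\le\tau(x). \tag{14}$$

Every nonnegative $x$ lies in $\mathcal C$.

By (11), the first matrix in (14) has order at most $2^{(n^2-s^2)/2+O(n)}$. Each nuclear norm is represented by one block of order $2d$, because

$$\|X\|_*=\min\Big\{\tfrac12(\operatorname{tr}G+\operatorname{tr}G')\ \Big|\ \begin{pmatrix}G&X\\X^\top&G'\end{pmatrix}\succeq0\Big\}.$$

Hence $\mathcal C$ has a lift of size at most

$$2^{(n^2-s^2)/2+O(n)}+\frac{2|V|}d+1\le2^{\,n^2/2-2n\ell+O(n+\sqrt n\,\ell^{3/2})}. \tag{15}$$

**Lemma 5.** *Put $\theta=(2^n\sqrt d)^{1/(2D)}$. For $x\in\mathcal C$, the vector $z(x)=\sum_Qx_Qv_Q$ satisfies $\sqrt{\xi(z(x))}\le\theta\,\tau(x)$.*

*Proof.* By (14), $\tau(x)\ge0$, with equality only for $x=0$. So we may assume $\tau(x)=1$. Define $\mathcal E(f)=\sum_Qx_Qf(Q)$. Fix $y\in\mathcal P$, and let $m=\mathcal E(Z_y)=\langle y,z(x)\rangle$.

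By (3), a polynomial of degree at most $D$ in $Z_y$ is a combination of the $\chi_M$ with $\operatorname{rank}M\le D$. The first constraint in (14) makes $\mathcal E$ nonnegative on its square.

The real polynomial $\zeta^{2D}-m^{2D}-2Dm^{2D-1}(\zeta-m)$ is nonnegative by convexity. It is therefore a sum of squares of polynomials of degree at most $D$. Substituting $\zeta=Z_y$ and applying $\mathcal E$, we get

$$m^{2D}\le\mathcal E(Z_y^{2D})=\sum_i\operatorname{tr}\big([x]_i^\top[Z_y^{2D}]_i\big)\le2^n\sqrt d.$$

The last step uses Lemma 4 and the second constraint in (14). Thus $|\langle y,z(x)\rangle|\le\theta$ for all $y\in\mathcal P$. By the bipolar theorem, $z(x)\in\theta\operatorname{conv}(V\cup-V)$, which proves the claim. $\square$

Up to a phase, every stabilizer state is obtained from a graph state by a tensor product of single-qubit Clifford gates [21]. Graph states belong to $V$. Choose a representative for each of the $24^n$ such products modulo phase. Let $\mathcal U$ consist of these representatives multiplied by $\pm1$ and $\pm i$. Our formulation is

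$$\operatorname{val}(b)=\inf\Big\{\theta\sum_{U\in\mathcal U}\tau(x_U)\ \Big|\ x_U\in\mathcal C,\ \sum_{U\in\mathcal U}Uz(x_U)=b\Big\}.$$

Lemma 5, Clifford invariance and the triangle inequality give $\operatorname{val}(b)\ge\sqrt{\xi(b)}$.

Conversely, take an optimal decomposition in (1), and write each term as a complex multiple of some $Uv_Q$. Splitting the coefficients into real and imaginary parts gives feasible nonnegative vectors $x_U$ with $\sum_U\tau(x_U)\le\sqrt{2\xi(b)}$. So $\operatorname{val}(b)^2\le2\theta^2\xi(b)$, and

$$2\theta^2=2\cdot2^{n/D}d^{1/(2D)}\le2\cdot4\cdot2^{\ell-3}=2^\ell.$$

The size is at most $4\cdot24^n$ times the bound (15). This completes the proof of Theorem 1. $\square$

## C The Proof of Theorem 3

We need a moment bound. Sharper forms follow from the moment formula of Gross, Nezami and Walter [19], but the following has a short direct proof.

**Lemma 6.** *For every unit vector $y\in\mathbb R^N$ and every integer $k\ge1$,*

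$$\mathbb E_{v\in V}\langle y,v\rangle^{2k}\le2^{-nk+k^2/2+O(n)}.$$

*Proof.* Let $J_m$ be the maximum of $\mathbb E_{\phi\in\mathcal S_m}|\phi^\dagger y|^{2k}$ over complex unit vectors $y$, with $J_0=1$.

To sample $\phi$ uniformly, first choose a uniform signed nonidentity Pauli operator $P$, and then a uniform stabilizer state in its $+1$ eigenspace. A Clifford gate identifies that eigenspace with $m-1$ qubits. The projection of $y$ onto it has squared norm $(1+\epsilon)/2$, where $\epsilon=y^\dagger Py$.

The variable $\epsilon\in[-1,1]$ is symmetric, and $\mathbb E\epsilon^2=1/(2^m+1)$. The binomial theorem gives $\mathbb E(1+\epsilon)^k\le1+2^{k-m}$. Hence $J_m\le2^{-k}(1+2^{k-m})J_{m-1}$, and so $J_n\le2^{-nk+k^2/2+n}$. The claim follows because $|\mathcal S_n|/|V|=2^{O(n)}$. $\square$

*Proof of Theorem 3.* For the upper bound, put $a=\lfloor\ell\rfloor$. Restrict (1) to the columns $|x\rangle\otimes\phi$ with $x\in\mathbb F_2^a$ and $\phi\in\mathcal S_{n-a}$. The resulting size is $2^{a+1}|\mathcal S_{n-a}|=2^{(n-\ell)^2/2+O(n)}$.

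Every stabilizer state has the form $\sum_xc_x|x\rangle\otimes\phi_x$ with $\phi_x\in\mathcal S_{n-a}$ and $\sum_x|c_x|^2=1$. Since $\sum_x|c_x|\le2^{a/2}$, the restricted program is $2^\ell$-approximate.

For the lower bound, take a $2^\ell$-approximate SOCP formulation of size $r$. We may assume $r\le2^{n^2}$ and $\ell<n$. Let $K$ be the set in (6). Apply Lemma 1 with $W=V$ and $t=h_K(g)$, and put

$$Y(g)=\mathbb E_v\langle g,v\rangle B'_v.$$

For every $g$,

$$\mathbb E_v\big[1_{W'}(v)\,(h_K(g)-\langle g,v\rangle)\,\langle g,v\rangle\big]=\operatorname{tr}(AY(g))\ge-2h_K(g)\|Y(g)\|.$$

Since $h_K$ is even, the left side has mean $-|W'|/|V|\le-1/2$. By the Cauchy–Schwarz inequality, $\mathbb E\|Y\|^2\ge1/(16\,w(K)^2)$.

The entries of $Y$ are centered Gaussians. Let $\eta$ be their largest standard deviation, attained at the entry $(i,j)$. The blocks have order at most 2, so $\|Y\|$ is at most twice the largest modulus of an entry. Thus $\mathbb E\|Y\|^2=O(\eta^2n^2)$, and (6) gives

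$$\eta^2\ge2^{-\ell-O(\log n)}.$$

On the other hand, $\eta=\|\mathbb E_v(B'_v)_{ij}\,v\|=\mathbb E_v(B'_v)_{ij}\langle y,v\rangle$ for some unit vector $y$. We have $|(B'_v)_{ij}|\le\frac12\big((B'_v)_{ii}+(B'_v)_{jj}\big)$. By (8), this quantity has mean at most 1 and maximum at most $2r'$. Hölder's inequality and Lemma 6 give

$$\eta^{2k}\le2r'\,\mathbb E_v\langle y,v\rangle^{2k}\le r\,2^{-nk+k^2/2+O(n)}.$$

Taking $k=\lceil n-\ell\rceil$ yields $\log r\ge(n-\ell)^2/2-O(n\log n)$. $\square$

## D The Proof of Theorem 4

Write $\psi=(g+ig')/\|g+ig'\|$, where $g,g'$ are independent standard Gaussian vectors. By Markov's inequality, $F(g+ig')\le n^3$ with probability $1-O(1/n)$.

For each $K\in\mathcal L$ that meets $V$, put $\tilde K=\{b\in K\cap\mathbb R^N\mid\|b\|\le1\}$. This adds at most $N+1$ to the size of the lift, and $h_{\tilde K}$ is 1-Lipschitz. By concentration and a union bound, except with probability $2^{n^c}e^{-n^{2c}/2}$, all these sets satisfy

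$$\mathbb Eh_{\tilde K}\le h_{\tilde K}(g)+n^c.$$

Assume that both events hold, and let such a set $K$ satisfy (7). For real $b$ we have $|\langle g,b\rangle|\le|(g+ig')^\dagger b|$, so $h_{\tilde K}(g)^2\le2^\ell n^3$. Hence

$$w(\tilde K)^2\le(\mathbb Eh_{\tilde K})^2+1\le2^\ell n^{O(1)}.$$

If a subfamily covers $\mathcal S_n$, phase invariance shows that the corresponding sets $\tilde K$ cover $V$. Summing Theorem 2(a) over them proves the first claim. Theorem 2(b) proves the second. $\square$

Finally, we show that the threshold $n/2$ is sharp. Let $P$ range over the $N^2$ Pauli strings, and define

$$K_0=\Big\{b\in\mathbb C^N\ \Big|\ \exists\rho\succeq bb^\dagger:\ \operatorname{tr}\rho=1,\ \sum_P|\operatorname{tr}(P\rho)|\le N\Big\}.$$

This set is closed under phases, contains $\mathcal S_n$, and has a lift of size $O(N^2)$. For $b\in K_0$, the Pauli expansion of $\rho$ gives

$$|\psi^\dagger b|^2\le\psi^\dagger\rho\psi\le\frac1N+\max_{P\ne I}|\psi^\dagger P\psi|.$$

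For $P\ne I$, the function $\psi^\dagger P\psi$ has mean zero and is 2-Lipschitz on the sphere. By Lévy's concentration inequality and a union bound, the right side is $O(\sqrt{n/N})$ with high probability. The computational basis gives $F(\psi)\ge1/N$. So $K_0$ satisfies (7) with $\ell=n/2+O(\log n)$.
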